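# Encoders and Discriminators: The Limits of the Primal-Dual Relationship and Sharp Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein Autoencoders (WAE) and $f$-GANs with Lipschitz discriminators form a primal-dual pair, and this has been used to transfer generalization bounds between them. Those bounds concern the optimal value of the objective. They leave open whether the encoder is as easy to learn as the discriminator to which it is dual. We show that it is harder, and we determine by how much when the regularization weight $\lambda$ exceeds a constant multiple of the range of the cost. First, we give a one-pass learner whose excess WAE loss on any data distribution is controlled by a Variational Autoencoder (VAE) type penalty of weight $\lambda/n$. Second, for every generator and every bounded metric cost, we show that the minimax excess loss equals, up to constants, a penalized quantization error of the generated distribution. In particular, for a generator of dimension $k>2$, discriminators can be learned at rate $n^{-1/k}$, whereas the optimal rate for encoders is $(\lambda/n)^{1/(k+1)}$ under the Kullback-Leibler or Jensen-Shannon divergence and $(\lambda^2/n)^{1/(k+2)}$ under total variation.

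## 1 Introduction

A latent variable generative model draws a code $z$ from a prior $P_Z$ and outputs $G(z)$, producing a distribution $P_G$. Its fit to a data distribution $P$ is commonly scored with the help of a second learned function. The $f$-GAN (Nowozin et al., 2016) uses a *discriminator* $h$, chosen to maximize
$$\operatorname{Adv}(h;P)=\mathbb E_{x\sim P}[h(x)]-\mathbb E_{x\sim P_G}[(\lambda f)^\star(h(x))].\tag{1}$$
The Wasserstein Autoencoder (Tolstikhin et al., 2018) uses an *encoder* $E$, which assigns a distribution over codes to each data point and is chosen to minimize
$$L(E;P)=\mathbb E_{x\sim P}\,\mathbb E_{z\sim E(x)}[c(x,G(z))]+\lambda D_f(E\#P,P_Z).\tag{2}$$

Husain, Nock and Williamson (2019) proved that these problems are dual. For a metric $c$, the supremum of (1) over $1$-Lipschitz functions is at most the infimum of (2), with equality for invertible $G$. From this they derived generalization bounds for autoencoders, with an error of order roughly $n^{-1/k}$ in dimension $k$, and they suggested that autoencoders inherit the theory of adversarial training.

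Their bounds compare two numbers: the optimum on the sample and the optimum on the population. On the adversarial side this is essentially all that is needed, since the same uniform bound shows that a discriminator which is good on the sample is good on the population. Nothing similar follows on the autoencoder side. An encoder fitted to $n$ points must be extended to new points, and the codes of those new points must fill out the prior in $f$-divergence. This raises the following question.

> For a given generator, is a near-optimal encoder as easy to learn as a near-optimal discriminator?

In this work we show that the answer is no, and we find the optimal rate for every generator. For fixed $\lambda$ and a generator of dimension $k>2$, the rates compare as
$$\underbrace{n^{-1/k}}_{\text{discriminator}}\ \ll\ \underbrace{n^{-1/(k+1)}}_{\text{encoder, smooth } f}\ \ll\ \underbrace{n^{-1/(k+2)}}_{\text{encoder, total variation}} .$$
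The reason is that a learned encoder must spread each posterior widely enough to hide fluctuations of $P$ that the sample does not reveal. For smooth $f$, the price of doing so is a per-sample divergence from posterior to prior. This is the kind of term that appears in the VAE (Kingma and Welling, 2014) and that the WAE was designed to remove. Our contributions are as follows.

▷ (Theorem 6) A one-pass learner for any bounded cost and any generator. On every data distribution, its excess loss is at most twice the increase in the WAE objective caused by adding a VAE-type penalty of weight $O(\lambda/n)$.

▷ (Theorem 8) A formula for the minimax excess loss of encoders, valid for every generator and every bounded metric, with constants depending only on $f$. It shows that the penalty in Theorem 6 has the right worst-case order for every generator.

▷ (Theorems 9 and 10) The separation between encoders and discriminators displayed above, which persists for data with bounded density ratio, and the optimal rate for the squared Euclidean cost.

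## 2 Preliminaries

### 2.1 Notation

The input space $\mathcal X$ and latent space $\mathcal Z$ are Polish, and $\mathscr P(\mathcal X)$ denotes the Borel probability measures on $\mathcal X$. The cost $c:\mathcal X\times\mathcal X\to[0,\Delta]$ is measurable. When we call $c$ a metric, we mean that it also induces the topology of $\mathcal X$, and $B(x,r)$ is then the open ball. We write $\delta_x$ for a point mass and $\hat P$ for the empirical distribution of $n$ independent samples from $P$.

Constants in $\lesssim$ and $\asymp$ depend only on $f$ unless stated otherwise. So does $\lambda_0$, which denotes a sufficiently large constant.

### 2.2 Background

**Definition 1 ($f$-Divergence).** Let $f:[0,\infty)\to\mathbb R$ be convex with $f(1)=0$. If $\mu=u\,\nu+\mu^\perp$ is the Lebesgue decomposition of $\mu$ with respect to $\nu$, then
$$D_f(\mu,\nu)=\int f(u)\,d\nu+f'(\infty)\,\mu^\perp(\mathcal Z),\qquad f'(\infty)=\lim_{t\to\infty}f(t)/t .$$

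All our results also hold if $D_f$ is instead set to $\infty$ whenever $\mu^\perp\ne0$. Adding a multiple of $t-1$ to $f$ does not change $D_f$, so we take $f\ge0$. The conjugate is $f^\star(s)=\sup_{t\ge0}\{st-f(t)\}$.

**Definition 2.** We call $f$ *smooth*, and set $p=2$, if it is $C^2$ near $1$ with $f''(1)>0$ and $f(t)=O(1+t^2)$. We call $f$ *kinked*, and set $p=1$, if $f(t)$ lies between two positive multiples of $|t-1|$.

The Kullback-Leibler, $\chi^2$, squared Hellinger and Jensen-Shannon divergences are smooth, and the last corresponds to the original GAN. Total variation is kinked.

### 2.3 Generative Models

We fix a prior $P_Z$ and a measurable generator $G:\mathcal Z\to\mathcal X$, and put $P_G=G\#P_Z$. The learner knows $G,P_Z,c,f$ and $\lambda$. It sees $P$ only through $n$ independent samples.

#### 2.3.1 Wasserstein Autoencoder

An encoder is a Markov kernel $E:\mathcal X\to\mathscr P(\mathcal Z)$, and $E\#P=\int E(x)\,dP(x)$ is its *aggregated posterior*. We write $\operatorname{WAE}(P)=\inf_E L(E;P)$. Restricting the infimum to $E\#P=P_Z$ gives the optimal transport cost $W_c(P,P_G)$ (Tolstikhin et al., 2018, Theorem 1), so $\operatorname{WAE}(P)\le W_c(P,P_G)$.

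**Definition 3 (Encoder risk).** With the infimum taken over all encoders $\hat E$ depending measurably on the sample,
$$R_n=\inf_{\hat E}\ \sup_{P\in\mathscr P(\mathcal X)}\big\{\mathbb E\,L(\hat E;P)-\operatorname{WAE}(P)\big\}.$$

#### 2.3.2 $f$-Generative Adversarial Network

For a metric $c$, let $\mathcal H_c$ be the set of $1$-Lipschitz functions and let $\operatorname{GAN}(P)=\sup_{h\in\mathcal H_c}\operatorname{Adv}(h;P)$.

**Definition 4 (Discriminator risk).** With the infimum taken over all sample-dependent $\hat h\in\mathcal H_c$,
$$R_n^{\rm disc}=\inf_{\hat h}\ \sup_{P\in\mathscr P(\mathcal X)}\big\{\operatorname{GAN}(P)-\mathbb E\operatorname{Adv}(\hat h;P)\big\}.$$

## 3 Related Work

We first review statistical results for autoencoders and for transport maps, and then turn to the techniques that our proofs borrow.

Following Husain et al. (2019), Chakrabarty and Das (2021) proved latent consistency and regeneration bounds for their $f$-WAE under Vapnik-Chervonenkis conditions. Chakraborty and Bartlett (2024) learn the encoder and generator together, with a Wasserstein or kernel penalty in the latent space. They obtain $\tilde O(n^{-1/(k+2)})$ when an exact Lipschitz encoder-generator pair exists. These are upper bounds for restricted models, while we allow arbitrary data and prove matching lower bounds. Objectives that combine aggregated and per-sample penalties appear in Zhao et al. (2017). Rubenstein et al. (2019) showed that, for a *fixed* encoder, an average $\chi^2$ divergence of the posteriors controls the bias of $D_f(E\#\hat P,P_Z)$. Theorems 6 and 8 show that a quantity of this kind also governs the difficulty of *finding* the encoder.

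The closest problem in optimal transport is that of Nietert and Goldfeld (2025). They learn a Markov kernel, judged by its excess cost plus the Wasserstein error of its marginal. For the metric cost in $\mathbb R^d$ they prove an upper bound $\tilde O(n^{-1/(d+2)})$ and a lower bound of order $n^{-1/\max(d,2)}$. Their upper bound passes through total variation, so it anticipates our exponent for kinked $f$, in the ambient dimension. Balakrishnan (2026) obtains lower bounds for transport maps by reduction from distribution estimation in Wasserstein distance. Our lower bounds are polynomially larger than that estimation rate. Ponnoprat et al. (2026) estimate unbalanced transport maps in $L^2$ under regularity assumptions, a loss that does not control (2).

Our learner combines price-based online allocation (Agrawal and Devanur, 2015), the Frank-Wolfe averaging scheme (see Bach, 2015) and online-to-batch conversion (Cesa-Bianchi et al., 2004). Its posteriors have the truncated form known from quadratically regularized transport (Blondel et al., 2018). Our lower bound uses the facility location radii of Mettu and Plaxton (2003), whose sum is known to approximate the optimal facility location cost (Bădoiu et al., 2005). The discriminator bound, included for comparison, follows the lower complexity adaptation argument of Hundrieser et al. (2024).

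## 4 Variational Wasserstein Autoencoders

We begin with an auxiliary objective that describes what can be achieved from a finite sample.

**Definition 5 (Variational WAE).** For $\tau\ge0$, let
$$\operatorname{VWAE}_\tau(P)=\inf_E\big\{L(E;P)+\tau\,\chi(E;P)\big\},\qquad \chi(E;P)=\mathbb E_{x\sim P}\big[\chi^2(E(x),P_Z)\big].$$

The new term is the VAE regularizer with $\chi^2$ in place of the Kullback-Leibler divergence.

**Theorem 6 (Oracle inequality).** *Let $f$ be smooth, let $c$ be any measurable cost with values in $[0,\Delta]$, and let $\lambda\ge\lambda_0\Delta$. There are a constant $C=C(f)$ and a one-pass learner $\hat E$ such that, for every $P$ and $n$,*
$$\mathbb E\,L(\hat E;P)-\operatorname{WAE}(P)\ \le\ 2\big(\operatorname{VWAE}_{C\lambda/n}(P)-\operatorname{WAE}(P)\big).$$

**Proof** (Sketch; the full proof is in Section A.1). We replace $f$ by a convex majorant $g$ that has a Lipschitz derivative and agrees with $f$ near $1$. The learner keeps a running average $m_{t-1}$ of the posterior densities it has issued, and charges the price $\lambda g'(m_{t-1}(z))$ for using the code $z$. Its $t$-th encoder has density
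$$v_t(x,z)=\frac{t}{C'\lambda}\Big(\rho_t(x)-c(x,G(z))-\lambda g'(m_{t-1}(z))\Big)_+$$
with respect to $P_Z$, where $\rho_t(x)$ normalizes it. The output is a weighted average of these encoders. Its aggregated posterior differs from $m_n$ by a martingale, whose variance is paid for by the $\chi^2$ penalty. ∎

The proof uses no uniform convergence over encoders. This is why the bound involves neither a logarithm nor the dimension of the data.

## 5 Generalization bounds

We now take $c$ to be a metric. The relevant complexity of the generator is how well $P_G$ can be quantized.

**Definition 7.** A *quantizer* is a finite Borel partition $A_1,\dots,A_N$ of $\mathcal X$ with masses $q_i=P_G(A_i)>0$, together with centres $a_1,\dots,a_N\in\mathcal X$. Its *distortion* is $e=\sum_i\int_{A_i}c(x,a_i)\,dP_G(x)$. Taking infima over all quantizers, define
$$\Phi_2(t)=\inf\big\{e+t\,(N-1)\big\},\qquad \Phi_1(t)=\inf\Big\{e+t\sum_{i\ge2}\sqrt{q_i}\Big\}.$$

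Both functions are nondecreasing, and $\Phi_p(\alpha t)\ge\alpha\Phi_p(t)$ for $\alpha\le1$.

**Theorem 8 (The encoder risk of every generator).** *Let $c$ be a metric bounded by $\Delta$ and let $\lambda\ge\lambda_0\Delta$. For every prior, every generator and every $n\ge1$,*
$$R_n\asymp\Phi_2(\lambda/n)\ \text{ if $f$ is smooth},\qquad R_n\asymp\Phi_1(\lambda/\sqrt n)\ \text{ if $f$ is kinked}.$$
*In the smooth case we also have $R_n\asymp\sup_P\{\operatorname{VWAE}_{\lambda/n}(P)-\operatorname{WAE}(P)\}$.*

(Proof in Appendix, Section A.2.) No invertibility, continuity or dimension assumption is made on $G$. For example, if $P_G$ consists of $N$ atoms, as with a finite codebook, and $f$ is smooth, then $R_n\asymp\lambda(N-1)/n$ for all large $n$.

The lower bound needs two constructions. If $P_G$ is spread out at the relevant scale, we hide a small random perturbation in it. An encoder that knows the perturbation undoes it cheaply, while a learner must either blur its reconstructions or pass the perturbation on to the latent space. If $P_G$ consists of tight, well separated clusters, passing it on is nearly optimal and this construction fails. We then choose data that force mass to flow between clusters, in amounts that the learner cannot estimate.

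To compare with discriminators, call $P_G$ *$k$-regular* if $K_0^{-1}r^k\le P_G(B(x,r))\le K_0r^k$ for all $x\in\operatorname{supp}P_G$ and $0<r\le1$, where $k>0$ and $K_0\geq1$. The data may still lie anywhere in $\mathcal X$.

**Theorem 9 (Encoders are harder than discriminators).** *Let $c$ be a metric bounded by $1$, let $P_G$ be $k$-regular, and let $f$ be smooth or kinked. Constants may depend on $f,k,K_0$.*

1. *For $\lambda_0\le\lambda\le n^{p/2}$, we have $R_n\asymp(\lambda/n)^{1/(k+1)}$ if $f$ is smooth, and $R_n\asymp(\lambda^2/n)^{1/(k+2)}$ if $f$ is kinked.*
2. *For any fixed $\lambda>0$ and all large $n$, the respective lower bounds of order $n^{-1/(k+1)}$ and $n^{-1/(k+2)}$ hold even if $P$ is restricted to $\frac12\le dP/dP_G\le2$. Here constants also depend on $\lambda$.*
3. *For all $\lambda>0$, both $R_n^{\rm disc}$ and $\sup_P\mathbb E|\operatorname{GAN}(\hat P)-\operatorname{GAN}(P)|$ are $O(n^{-1/\max(k,2)})$, with an extra factor $\log(2n)$ when $k=2$.*

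(Proof in Appendix, Section A.3.) The separation is polynomial for every $k>1$. For $k>2$, accuracy $\varepsilon$ takes $O(\varepsilon^{-k})$ samples for the discriminator. It takes order $\lambda\varepsilon^{-k-1}$ or $\lambda^2\varepsilon^{-k-2}$ for the encoder. When $G$ is invertible, the optimal WAE value can therefore be estimated from far fewer samples than are needed to attain it.

The theorem also bears on the choice of $f$. Husain et al. (2019) ask how large $\lambda$ must be for the WAE to equal the Wasserstein distance. Kinked $f$ achieve this at $\lambda\ge\lambda_0\Delta$ by Lemma 12 below, and part 1 shows that they have the slower rate.

Our tools also cover the squared cost, which is not a metric.

**Theorem 10.** *Let $P_Z$ be uniform on the torus $\mathbb T^k$, let $\mathcal X\subset\mathbb R^d$ be compact, let $G$ be $C^2$ and bi-Lipschitz onto its image, and let $c(x,y)=\|x-y\|^2$. For smooth $f$ and $\lambda_0\le\lambda\le n$,*
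$$R_n\asymp(\lambda/n)^{2/(k+2)},$$
*where $\lambda_0$ and the constants depend on $f,G,\mathcal X$.*

(Proof in Appendix, Section A.4.)

## 6 Discussion and Conclusion

The duality between $f$-GANs and Wasserstein Autoencoders relates their optimal values, but the two optimizers have different sample complexities. We determined the encoder's for every generator. For smooth divergences it is the cost of a VAE-type penalty of weight $\lambda/n$. This gives a statistical reason to keep the posteriors of a WAE random, and says how quickly the randomness can be removed as the sample grows.

Our upper bounds require $\lambda\ge\lambda_0\Delta$ and exclude divergences with $f(0)=\infty$. They hold for a fixed generator and unrestricted encoders, and we make no claim of computational efficiency. Natural next steps are to learn the generator jointly, and to find how much smoothness of the data is needed to improve the rates.

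## A Appendix

We write $Q=P_G$. By disintegration, an encoder can be specified by a joint law of $(x,z)$ with first marginal $P$.

If $f$ is kinked, let $I=\{1\}$. If $f$ is smooth, let $I=[1-\eta,1+\eta]$, where $0<\eta\le1/100$ is such that $f$ is $C^2$ with $f''>0$ on $[1-2\eta,1+2\eta]$. Let $H(s)=s^2/(1+|s|)$, which is convex and $1$-Lipschitz. Convexity and Definition 2 give constants $\kappa,s_0>0$ and $C_0\ge0$ with the following properties.

- **(F1)** $f(t)\ge f(\bar t)+\kappa|t-\bar t|$ for $t\ge0$, where $\bar t$ is the point of $I$ nearest to $t$.
- **(F2)** $f^\star(s)\le s+C_0s^2$ for $|s|\le s_0$, with $C_0=0$ if $f$ is kinked.
- **(F3)** If $f$ is smooth, then $f(t)\lesssim(t-1)^2$, and $f(t)-f(u)-f'(u)(t-u)\ge\kappa H(t-u)$ for $u\in I$, $t\ge0$.

These imply, respectively, that $f'(\infty)$ is at least $\kappa$, $s_0$ and $f'(u)+\kappa$. This takes care of singular parts whenever we integrate them.

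### A.1 Proof of Theorem 6

We analyze the learner in a form that will also serve for kinked $f$. Let $\nu$ be a finite measure on $\mathcal Z$, let $\mathcal V$ be the set of probability densities in $L^2(\nu)$, and fix $v^\circ\in\mathcal V$. Let $\ell_x(z)$ be bounded and jointly measurable. Let $\Omega:L^2(\nu)\to\mathbb R$ be convex with $M$-Lipschitz gradient. For measurable $v:\mathcal X\to\mathcal V$, put
$$\chi(v)=\int\|v(x)-v^\circ\|^2dP,\quad \bar v=\int v(x)\,dP,\quad \ell(v)=\int\langle\ell_x,v(x)\rangle\,dP,\quad J(v)=\ell(v)+\Omega(\bar v).$$
Let $J_*$ be the infimum of $J$ over all $v$ with $\chi(v)<\infty$.

**Lemma 11.** *There is a one-pass learner $\hat v$ such that, for all $P$ and all $v$ with $\chi(v)<\infty$,*
$$\mathbb EJ(\hat v)+J_*\le2J(v)+28M\chi(v)/n .$$

**Proof.** Let $X_1,\dots,X_n$ be the sample. Put $m_0=v^\circ$, $\gamma_t=2/(t+1)$ and $w_t=2t/(n(n+1))$. For $t=1,\dots,n$, define $h_t=\nabla\Omega(m_{t-1})$ and
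$$v_t(x)=\arg\min_{v'\in\mathcal V}\Big\{\langle\ell_x+h_t,v'\rangle+\frac{7M}{t}\|v'-v^\circ\|^2\Big\},\qquad V_t=v_t(X_t),\qquad m_t=(1-\gamma_t)m_{t-1}+\gamma_tV_t .$$
The output is $\hat v=\sum_tw_tv_t$. Each minimizer is a projection onto the closed convex set $\mathcal V$, so all these objects are measurable and, by induction, bounded in norm. Note that $m_n=\sum_tw_tV_t$. Let
$$S=\frac1{n(n+1)}\sum_t\mathbb E\|V_t-v^\circ\|^2 .$$

Smoothness and convexity of $\Omega$ give
$$\Omega(m_t)\le(1-\gamma_t)\Omega(m_{t-1})+\gamma_t\Big[\Omega(\bar v)+\langle h_t,V_t-\bar v\rangle+\frac{M\gamma_t}2\|V_t-m_{t-1}\|^2\Big].$$
By Jensen's inequality, $\|m_t-v^\circ\|^2\le\sum_{s\le t}\frac{2s}{t(t+1)}\|V_s-v^\circ\|^2$. Summing gives $\sum_t\|m_t-v^\circ\|^2\le2\sum_t\|V_t-v^\circ\|^2$, and hence $\sum_t\|V_t-m_{t-1}\|^2\le6\sum_t\|V_t-v^\circ\|^2$. Since $\gamma_1=1$ and $w_t\gamma_t\le4/(n(n+1))$, unrolling the recursion yields
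$$\mathbb E\,\Omega(m_n)\le\Omega(\bar v)+\sum_tw_t\,\mathbb E\langle h_t,V_t-\bar v\rangle+12MS .$$

Next compare the minimizer $v_t(X_t)$ with $v(X_t)$, multiply by $w_t$ and sum. As $X_t$ is independent of $h_t$ and of the map $v_t$,
$$\mathbb E\,\ell(\hat v)+\sum_tw_t\,\mathbb E\langle h_t,V_t-\bar v\rangle+14MS\le\ell(v)+14M\chi(v)/n .$$
Adding the last two displays,
$$\mathbb E[\ell(\hat v)+\Omega(m_n)]\le J(v)+14M\chi(v)/n-2MS.\tag{3}$$

It remains to replace $m_n$ by $\hat u=\int\hat v(x)\,dP$. The difference
$$\xi=m_n-\hat u=\sum_tw_t\big(V_t-\mathbb E[V_t\mid X_1,\dots,X_{t-1}]\big)$$
is a sum of martingale differences. Thus $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sum_tw_t^2\,\mathbb E\|V_t-v^\circ\|^2\le4S$. Smoothness gives
$$\Omega(\hat u)+\Omega(m_n+\xi)\le2\Omega(m_n)+M\|\xi\|^2,$$
and Jensen's inequality gives $\mathbb E\,\Omega(m_n+\xi)\ge\Omega(\mathbb E\hat u)$. Therefore
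$$\mathbb EJ(\hat v)+J(\mathbb E\hat v)\le2\,\mathbb E[\ell(\hat v)+\Omega(m_n)]+4MS .$$
Now use (3) and $J(\mathbb E\hat v)\ge J_*$. ∎

We also need to know that good encoders can be taken to have aggregated posterior close to the prior.

**Lemma 12.** *Let $\lambda\kappa\ge\Delta$. For every $P$ and $E$ there is an encoder $E'$ such that $E'\#P$ has a $P_Z$-density with values in $I$, $L(E';P)\le L(E;P)$, and $\chi(E';P)\le4\chi(E;P)$.*

**Proof.** Write $E\#P=uP_Z+\mu^\perp$. Let $\bar u$ be the pointwise projection of $u$ onto $I$, and put $d=\int|u-\bar u|\,dP_Z+\mu^\perp(\mathcal Z)$. Then $|\int\bar u\,dP_Z-1|\le d$. Scale down the positive or the negative part of $\bar u-1$ to obtain a probability density $u'$. It lies pointwise between $\bar u$ and $1$, and $\int|u'-\bar u|\,dP_Z\le d$. The signed measure $u'P_Z-E\#P$ has total mass zero and variation at most $2d$, so $m=\int(u'-u)_+\,dP_Z\le d$. If $m=0$, take $E'=E$.

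Otherwise, draw $z\sim E(x)$ and keep it with probability $a(z)=\min(1,u'/u)$, taking $a=0$ on a $P_Z$-null set that carries $\mu^\perp$. If $z$ is not kept, redraw it from the density $\rho=(u'-u)_+/m$. This defines $E'$, with $E'\#P=u'P_Z$. The reconstruction cost rises by at most $\Delta m\le\Delta d$. By (F1) and $f(u')\le f(\bar u)$, the penalty falls by at least $\lambda\kappa d$.

Suppose $\chi(E;P)<\infty$. Then $\mu^\perp=0$, and the posterior densities $v(x)$ are transformed by the linear map $Tv=av+\langle1-a,v\rangle\rho$ on $L^2(P_Z)$. Since $(u'-u)_+\le1$, we have $\|\rho\|^2\le1/m$. Since $a<1$ only where $u>1$, we have $\|1-a\|^2\le\int(1-a)u\,dP_Z=m$. Hence $\|T\|\le2$, and
$$\chi(E';P)=\|u'-1\|^2+\int\|T(v(x)-u)\|^2dP\le4\Big(\|u-1\|^2+\int\|v(x)-u\|^2dP\Big)=4\chi(E;P).\qquad∎$$

We can now prove the theorem. Let $g=f$ on $I$. Outside $I$, let $g$ be the tangent of $f$ at the nearest endpoint plus $\frac\beta2\operatorname{dist}(\cdot,I)^2$. For large $\beta=\beta(f)$, the function $g$ is convex, $g'$ is $\beta$-Lipschitz, and $g\ge f$ on $[0,\infty)$. The last property follows from Taylor's theorem on $[1-2\eta,1+2\eta]$ and from $f(t)=O(1+t^2)$ elsewhere.

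Apply Lemma 11 with $\nu=P_Z$, $v^\circ=1$, $\ell_x(z)=c(x,G(z))$, $\Omega(u)=\lambda\int g(u)\,dP_Z$ and $M=\lambda\beta$. Then $L\le J$, so $J_*\ge\operatorname{WAE}(P)$. Given $E$ with $\chi(E;P)<\infty$, use the encoder $E'$ of Lemma 12 as the comparator. For it $J=L$, so
$$\mathbb E\,L(\hat E;P)+\operatorname{WAE}(P)\le2L(E;P)+112\beta\lambda\,\chi(E;P)/n .$$
Taking the infimum over $E$ proves the theorem with $C=56\beta$. ∎

### A.2 Proof of Theorem 8

Throughout, $\tau=\lambda n^{-p/2}$. Given a quantizer, let $Z_i=G^{-1}(A_i)$.

**Upper bound.** Fix a quantizer, a distribution $P$ and $\zeta>0$. By Lemma 12 there is a $\zeta$-optimal encoder whose aggregated posterior has density in $I$. Modify it by replacing each code $z\in Z_i$ with a fresh draw from $P_Z(\cdot\mid Z_i)$, and call the result $E$. The aggregated density is averaged over each $Z_i$, so it stays in $I$ and $D_f$ does not increase. Both the old and the new code have density at most $3/2$. The triangle inequality through $a_i$ therefore gives
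$$L(E;P)\le\operatorname{WAE}(P)+\zeta+3e.\tag{4}$$

*Smooth $f$.* Each $E(x)$ is a mixture of the laws $P_Z(\cdot\mid Z_i)$, whose $\chi^2$ divergences from $P_Z$ are $1/q_i-1$. By convexity,
$$\chi(E;P)\le\tfrac32\sum_iq_i(1/q_i-1)=\tfrac32(N-1).$$
Also $\operatorname{VWAE}_{C\tau}-\operatorname{WAE}\le\max(C,1)(\operatorname{VWAE}_\tau-\operatorname{WAE})$, because $L\ge\operatorname{WAE}$. Theorem 6 and (4) now give
$$R_n\lesssim\sup_P\{\operatorname{VWAE}_\tau(P)-\operatorname{WAE}(P)\}\le3\Phi_2(\tau).\tag{5}$$

*Kinked $f$.* Here $E\#P=P_Z$. If $N=1$, then $E\equiv P_Z$ needs no data and (4) suffices. Otherwise, identify mixtures of the $P_Z(\cdot\mid Z_i)$ with distributions $\mu$ on $\{1,\dots,N\}$, and let $\ell_x(i)$ be the mean of $c(x,G(z))$ under $P_Z(\cdot\mid Z_i)$. Set
$$\nu_i=\sqrt{q_i(1-q_i)},\qquad v_i^\circ=q_i/\nu_i,\qquad \Sigma=\sum_i\nu_i\le2\sum_{i\ge2}\sqrt{q_i}.$$
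If $f(t)\le C|t-1|$, the penalty at $\mu$ is at most
$$C\lambda\sum_i|\mu_i-q_i|\le\frac{C\lambda\sqrt n}2\sum_i\frac{(\mu_i-q_i)^2}{\nu_i}+\frac{C\tau\Sigma}2 .$$
Take the first term on the right as $\Omega$ in Lemma 11, so that $M=C\lambda\sqrt n$ and $L\le J+C\tau\Sigma/2$. The comparator $E$ has $J=L(E;P)$ and $\chi\le\sum_iq_i(1-q_i)/\nu_i=\Sigma$. Lemma 11 and (4) bound the excess loss by $2\zeta+6e+29C\tau\Sigma$. Hence $R_n\lesssim\Phi_1(\tau)$.

**Lower bound.** For $\alpha\in(0,\frac12]$, consider the random data distribution
$$P=(1-\alpha)Q+\frac\alpha{2n}\sum_{j=1}^{2n}\delta_{U_j},\qquad U_1,\dots,U_{2n}\ \text{i.i.d. from }Q.\tag{6}$$
The first lemma does not require $c$ to be a metric.

**Lemma 13.** *Let $r:\mathcal X\to[0,\infty)$ be measurable with $r(x)\le r(y)+c(x,y)$. Put $B_y=\{x:c(x,y)<r(y)\}$ and $b(y)=Q(B_y)$. Suppose that, for all $y$,*
$$b(y)\le\tfrac23,\qquad r(y)\,(1+nb(y))^{p/2}\le2\alpha^p\lambda .$$
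*Then every learner has $\mathbb E\,L(\hat E;P)\gtrsim\int r\,dQ$, where the expectation is over (6) and the sample.*

**Proof.** Generate each observation by first choosing a component of the mixture (6). At least $n$ atoms are never chosen, and we relabel $n$ of them as $U_1,\dots,U_n$. Condition on everything else. Then $\hat E$ is fixed, $U_1,\dots,U_n$ are i.i.d. from $Q$, and $P=P_0+\frac\alpha{2n}\sum_{j\le n}\delta_{U_j}$ for a fixed measure $P_0\ge Q/2$.

We build a test function from these unseen atoms. Let $N_y=\#\{j\le n:U_j\in B_y\}$. Let $m_y$ be the smallest mode of $\operatorname{Bin}(n-1,b(y))$ and let $\pi_y$ be its probability. By Chebyshev's inequality, at least $3/4$ of this distribution lies on at most $4\sqrt{nb(y)}+1$ integers, so $\pi_y\ge1/(6\sqrt{1+nb(y)})$. For a small constant $\theta>0$, set
$$s(y)=\frac{2\theta r(y)}{\alpha\lambda\pi_y}\Big(\mathbb 1\{N_y>m_y\}-\Pr[N_y>m_y]\Big).$$
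Moving one atom from outside $B_y$ to inside raises the conditional probability of $\{N_y>m_y\}$ by $\pi_y$. Hence
$$\mathbb E\,s(y)=0,\qquad \mathbb E[s(y)\mid U_j=x]=\frac{2\theta r(y)}{\alpha\lambda}\big(\mathbb 1\{x\in B_y\}-b(y)\big).\tag{7}$$

We have $|s|\le12\theta r\sqrt{1+nb}/(\alpha\lambda)$. If $p=1$, this gives $|s|\le24\theta$. If $p=2$, it gives $s^2\le288\theta^2r/\lambda\le144\theta^2$. For $\theta\le s_0/24$, property (F2) thus yields $\lambda\,\mathbb Ef^\star(s(y))\le288C_0\theta^2r(y)$ in both cases.

Fenchel's inequality gives $D_f(\mu,P_Z)\ge\int s\circ G\,d\mu-\int f^\star(s)\,dQ$. Apply it to $\mu=\hat E\#P$ and take expectations using (7). With $X\sim Q$ and $Y=G(z)$ for $z\sim\hat E(X)$, we get
$$\mathbb E\,L(\hat E;P)\ge\tfrac12\mathbb E\,c(X,Y)+\theta\,\mathbb E\big[r(Y)(\mathbb 1\{X\in B_Y\}-b(Y))\big]-288C_0\theta^2\int r\,dQ .$$
Since $r(Y)\mathbb 1\{X\in B_Y\}\ge r(Y)-c(X,Y)$, the quantity in square brackets is at least
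$$\tfrac13r(Y)-c(X,Y)\ge\tfrac13r(X)-\tfrac43c(X,Y).$$
For small $\theta=\theta(f)$, the loss is therefore at least $\frac\theta6\int r\,dQ$. ∎

The next lemma adapts the construction of Mettu and Plaxton (2003).

**Lemma 14.** *For $t>0$, let $r(y)$ be the largest $\rho\ge0$ such that $Q(B(y,\rho))\le\frac23$ and $\rho\,Q(B(y,\rho))^{p/2}\le t$. Then $r\le\Delta$, $r$ is $1$-Lipschitz, and $\Phi_p(t)\le5\int r\,dQ$.*

**Proof.** Balls of radius greater than $\Delta$ have mass $1$, and $\rho\mapsto Q(B(y,\rho))$ is left-continuous. So the largest $\rho$ exists and is at most $\Delta$. The inclusion $B(y,r(x)-c(x,y))\subseteq B(x,r(x))$ gives the Lipschitz property.

Fix $\zeta>0$ and let $\rho(x)=r(x)+\zeta$. Say that $a$ *covers* $x$ if $c(x,a)<3\rho(x)$. Choose $a_1,a_2,\dots$ in turn among the points not yet covered, with $\rho_i=\rho(a_i)$ at most twice the infimum of $\rho$ over those points. For $j<i$ we have $\rho_j\le2\rho_i$ and $c(a_i,a_j)\ge3\rho_i$, so the balls $B_i=B(a_i,\rho_i)$ are disjoint. As $\rho_i>r(a_i)$, each satisfies
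$$Q(B_i)>\tfrac23\quad\text{or}\quad\rho_i\,Q(B_i)^{p/2}>t .$$
Their masses are thus bounded below, and the process stops with every point covered.

Let $A_i$ consist of $B_i$ and of those points outside all the balls that were first covered by $a_i$. We claim that $\rho(x)\ge\rho_i/2$ on $A_i$. This is clear if $x$ was uncovered when $a_i$ was chosen. Otherwise $x\in B_i$ is covered by some $a_j$ with $j<i$, and $3\rho_i\le c(a_i,a_j)<\rho_i+3\rho(x)$.

It follows that $c(x,a_i)\le3\rho(x)$ on $A_i$, so $e\le3\int\rho\,dQ$. At most one ball has mass above $2/3$, and we renumber so that it comes first. For $i\ge2$,
$$t\,q_i^{1-p/2}\le\rho_iq_i\le2\int_{A_i}\rho\,dQ .$$
Sum over $i$ and let $\zeta\to0$. ∎

If $\alpha^p\lambda\ge\Delta$, the function $r$ of Lemma 14 with $t=\alpha^p\tau$ satisfies the hypotheses of Lemma 13. So there is $\kappa_1=\kappa_1(f)\in(0,1]$ such that, under (6), every learner has
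$$\mathbb E\,L(\hat E;P)\ge\kappa_1\Phi_p(\alpha^p\tau).\tag{8}$$
We compare this with an encoder that knows $P$.

**Lemma 15.** *Under (6), $\mathbb E\operatorname{WAE}(P)\le C_1\alpha\,\Phi_2(\alpha\tau)$ for smooth $f$, with $C_1=C_1(f)\ge1$. For kinked $f$, $\mathbb E\operatorname{WAE}(P)\le2\alpha\,\Phi_1(\Delta/\sqrt n)$.*

**Proof.** Fix a quantizer. Encode the component $(1-\alpha)Q$ at zero cost by the conditional law of $z$ given $G(z)$. Encode each atom in $A_i$ by $P_Z(\cdot\mid Z_i)$. The expected cost is at most $2\alpha e$. If $\hat q_i$ is the fraction of atoms in $A_i$, the aggregated density on $Z_i$ is $1+\alpha(\hat q_i/q_i-1)$.

For smooth $f$, (F3) bounds the expected penalty by a multiple of $\alpha^2\lambda(N-1)/n$. For kinked $f$, relocate the surplus codes so that the aggregated posterior equals $P_Z$. The mass moved is at most $\alpha\sum_{i\ge2}|\hat q_i-q_i|$, at expected cost at most $\alpha\Delta\sum_{i\ge2}\sqrt{q_i/n}$. ∎

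For kinked $f$, take $\alpha=\kappa_1/4$ and $\lambda_0\ge1/\alpha$. Then (8) and Lemma 15 give $R_n\ge(\kappa_1-2\alpha)\Phi_1(\alpha\tau)\gtrsim\Phi_1(\tau)$, which finishes that case.

For smooth $f$ we need a second construction, and we use Assouad's argument in the following form. Let $P_\sigma$ be indexed by $\sigma\in\{\pm1\}^{\mathcal J}$, and let $\ell_j(E,\sigma)\ge0$. Suppose that whenever $\sigma,\sigma'$ differ only at $j$,
$$\chi^2(P_{\sigma'},P_\sigma)\le\frac1{2n},\qquad \ell_j(E,\sigma)+\ell_j(E,\sigma')\ge\omega\quad\text{for all }E.\tag{9}$$
By Pinsker's inequality, the two laws of the sample have a common part of mass at least $1/2$. Hence, for uniform $\sigma$, every learner has $\mathbb E\sum_j\ell_j(\hat E,\sigma)\ge|\mathcal J|\,\omega/4$.

**Lemma 16.** *Let $f$ be smooth, $\lambda\ge\lambda_0\Delta$ and $0<t\le\lambda/n$. Suppose that a quantizer with $N\ge2$ satisfies $q_iD_i\ge t/2$ for all $i$, where $D_i=\min_{k\ne i}c(a_i,a_k)$. Then $R_n\ge\kappa_2tN-5e$, with $\kappa_2=\kappa_2(f)>0$.*

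**Proof.** Note that $t\le2q_i\Delta\le q_i\lambda$ for all $i$.

*Step 1: pairs and a potential.* Let $i^+$ index a nearest other centre to $a_i$. Colour the indices red or blue at random, and keep the red $i$ for which $i^+$ is blue. This shows that there is a set $S$ with $|S|\ge N/4$ and $i^+\notin S$ for all $i\in S$. Group the members of $S$ by the value of $i^+$. From a singleton group $\{i\}$, form the pair $\{i,i^+\}$. From a group of size $m\ge2$, form $\lfloor m/2\rfloor$ disjoint pairs of its members. We obtain at least $N/12$ disjoint pairs. Write each as $(j,j')$ with $q_j\le q_{j'}$, and let $\mathcal J$ be the set of first members.

Let $h_i=-D_i\mathbb 1\{i\in S\}$ and $s_{ik}=c(a_i,a_k)+h_k-h_i$. Then $s_{ii}=0$, $s_{i^+i}=0$ for $i\in S$, and
$$s_{ik}\ge D_i\mathbb 1\{i\in S\}+D_k\mathbb 1\{k\notin S\}\qquad(i\ne k).\tag{10}$$
If $\lambda_0$ is large, then for each $h_*\in[0,\Delta]$ there are unique $u_i\in I$ with $\lambda f'(u_i)=h_i+h_*$. All $u_i$ are at most $1$ when $h_*=0$ and at least $1$ when $h_*=\Delta$. By continuity we can choose $h_*$ with $\sum_iq_iu_i=1$. Let $\mu^*$ have $P_Z$-density $u_i$ on $Z_i$.

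*Step 2: the data.* For a pair $(j,j')$, let $\varepsilon_j=\frac1{100}\sqrt{q_jt/\lambda}\le q_j/100$. Put
$$F_j=\frac{q_j}{100}-\sigma_j\varepsilon_j\ \text{ if }j\in S,\qquad F_{j'}=\frac{q_j}{100}+\sigma_j\varepsilon_j\ \text{ if }j'\in S,$$
and let $F_i=0$ for unpaired $i\in S$. Define
$$P_\sigma=\sum_iq_iu_i\,\delta_{a_i}+\sum_{i\in S}F_i\,(\delta_{a_{i^+}}-\delta_{a_i}).$$
Every paired index has $|P_\sigma(a_i)-q_iu_i|\le0.02q_i$ and $P_\sigma(a_i)\ge0.97q_i$, so $P_\sigma$ is a probability distribution. Flipping $\sigma_j$ moves mass $2\varepsilon_j$ between $a_j$ and $a_{j'}$ and changes nothing else. The resulting $\chi^2$ divergence is at most $8\varepsilon_j^2/(0.97q_j)\le1/(2n)$.

*Step 3: the excess loss.* For an encoder $E$, let $K_{ik}=E(a_i)(Z_k)$, $\mu=E\#P_\sigma$ and $y_k=\mu(Z_k)-q_ku_k$. Put
$$\mathsf B=D_f(\mu,P_Z)-D_f(\mu^*,P_Z)-\sum_kf'(u_k)y_k .$$
Since $\lambda f'(u_k)=h_k+h_*$ and $\sum_ky_k=0$,
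$$\sum_{i,k}P_\sigma(a_i)K_{ik}\,c(a_i,a_k)+\lambda D_f(\mu,P_Z)=\Gamma_\sigma+\sum_{i,k}P_\sigma(a_i)K_{ik}\,s_{ik}+\lambda\mathsf B,\tag{11}$$
where $\Gamma_\sigma=\sum_i(P_\sigma(a_i)-q_iu_i)h_i+\lambda D_f(\mu^*,P_Z)$ does not depend on $E$. The left side of (11) differs from $L(E;P_\sigma)$ by at most $\int\varphi\,d\mu$, where $\varphi(z)=c(G(z),a_k)$ on $Z_k$. Note that $\int\varphi\,dP_Z=e$.

By (F3), $\mathsf B/\kappa$ is at least $\mu^\perp(\mathcal Z)+\sum_k\int_{Z_k}H(u-u_k)\,dP_Z$, where $u$ is the density of the absolutely continuous part of $\mu$. Jensen's inequality and the bound $(u-3)_+\le H(u-u_k)$ give, for large $\lambda_0$,
$$\mathsf B\ge\kappa\sum_k\frac{y_k^2}{q_k+|y_k|},\qquad \int\varphi\,d\mu\le3e+\frac{\Delta\mathsf B}\kappa\le3e+\frac{\lambda\mathsf B}2 .$$

Consider the encoder that sends mass $F_i$ from $a_{i^+}$ to cell $i$, keeps all other mass in its own cell, and draws the code from the prior conditioned on the cell. It has $\mu=\mu^*$, and the last two terms of (11) vanish. Hence $\operatorname{WAE}(P_\sigma)\le\Gamma_\sigma+2e$.

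For a general encoder, let $\mathrm{out}_j=P_\sigma(a_j)(1-K_{jj})$ and $\mathrm{in}_j=\sum_{i\ne j}P_\sigma(a_i)K_{ij}$. Combining the above with (10),
$$L(E;P_\sigma)-\operatorname{WAE}(P_\sigma)+5e\ \ge\ \sum_{j\in\mathcal J}\ell_j(E,\sigma),\qquad \ell_j=D_j\min(\mathrm{out}_j,\mathrm{in}_j)+\frac{\kappa\lambda}2\,\frac{y_j^2}{q_j+|y_j|}.$$

*Step 4: verifying (9).* Let $\sigma,\sigma'$ differ only at $j$. If $|y_j|\ge q_j/10$ under either of them, the corresponding $\ell_j$ is $\gtrsim\lambda q_j\ge t$. If $\min(\mathrm{out}_j,\mathrm{in}_j)\ge q_j/10$ under $\sigma$, then $\ell_j(E,\sigma)\ge t/20$.

In the remaining case, $|\mathrm{in}_j-\mathrm{out}_j|=|\mu(Z_j)-P_\sigma(a_j)|\le0.12q_j$ under $\sigma$, so both flows are at most $0.22q_j$. Thus $K_{jj}\ge3/4$ and $K_{j'j}\le1/4$. Flipping $\sigma_j$ then changes $y_j$ by $2\varepsilon_j(K_{jj}-K_{j'j})\ge\varepsilon_j$, and so
$$\ell_j(E,\sigma)+\ell_j(E,\sigma')\gtrsim\lambda\varepsilon_j^2/q_j\gtrsim t .$$
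Hence (9) holds with $\omega\gtrsim t$. Since $|\mathcal J|\ge N/12$, the lemma follows. ∎

We now show that one of the two constructions always applies. Write $\Phi=\Phi_2$, $K=2C_1/\kappa_1$ and $\varepsilon=\min(\frac12,\kappa_2/20)$. Choose an integer $m\ge1$ with $2K^{-1/m}\ge2-\varepsilon/2$. Set $\alpha=2^{-m}$ and require $\lambda_0\ge\alpha^{-2}$. All these constants depend only on $f$.

*Case 1: $\Phi(\alpha^2\tau)\ge K\alpha\,\Phi(\alpha\tau)$.* By (8) and Lemma 15,
$$R_n\ge\kappa_1\Phi(\alpha^2\tau)-C_1\alpha\,\Phi(\alpha\tau)\ge\tfrac{\kappa_1}2\Phi(\alpha^2\tau)\ge\tfrac{\kappa_1}2\alpha^2\Phi(\tau).$$

*Case 2: $\Phi(\alpha^2\tau)<K\alpha\,\Phi(\alpha\tau)$.* Then $\Phi$ is positive, and the $m$ ratios $\Phi(2t)/\Phi(t)$ at $t=2^i\alpha^2\tau$, $0\le i<m$, have product greater than $2^m/K$. So one such $t$ has $\Phi(2t)\ge(2-\varepsilon/2)\Phi(t)$. Take a quantizer with $e+t(N-1)\le\Phi(t)+\zeta$, where $\zeta=\min(t/2,\varepsilon\Phi(t)/4)$. Then
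$$\Phi(2t)\le e+2t(N-1)\le2\Phi(t)+2\zeta-e .$$
It follows that $e\le\varepsilon\Phi(t)$ and $t(N-1)\ge\Phi(t)/2$, and in particular $N\ge2$.

Merging cell $i$ into the cell of the nearest other centre saves $t$ and adds at most $q_iD_i$ to the distortion. Near-optimality therefore forces $q_iD_i\ge t-\zeta\ge t/2$. By Lemma 16,
$$R_n\ge(\kappa_2/2-5\varepsilon)\Phi(t)\ge\tfrac{\kappa_2}4\alpha^2\Phi(\tau).$$

In both cases $R_n\gtrsim\Phi_2(\tau)$. Together with (5), this proves the theorem. ∎

### A.3 Proof of Theorem 9

**Part 1.** By Theorem 8 it suffices to show that $\Phi_p(t)\asymp t^{2/(2+kp)}$ for $t\le1$. The support of $Q$ can be covered by $N\lesssim\rho^{-k}$ balls of radius $\rho\le1$, and $\sum_iq_i^{1-p/2}\le N^{p/2}$. So $\Phi_p(t)\lesssim\rho+t\rho^{-kp/2}$, and we take $\rho=t^{2/(2+kp)}$.

Conversely, every ball of radius $\rho$ has mass at most $K_0(2\rho)^k$, so a cell of mass $q$ has distortion $\gtrsim q^{1+1/k}$. If $q_1\ge1/2$, then $e\gtrsim1$. Otherwise the objective defining $\Phi_p$ is
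$$\gtrsim\sum_{i\ge2}q_i\big(q_i^{1/k}+tq_i^{-p/2}\big)\ge\tfrac12t^{2/(2+kp)} .$$

**Part 2.** Let $\rho=n^{-p/(2+kp)}$. By regularity there is a constant $\Lambda$ such that, for large $n$, each $x\in\operatorname{supp}Q$ has a partner $x'\in\operatorname{supp}Q$ with $4\rho\le c(x,x')\le\Lambda\rho$. Take a maximal $(2\Lambda+4)\rho$-separated set $x_1,\dots,x_N$ in the support, so that $N\asymp\rho^{-k}$. The balls of radius $2\rho$ about the $x_j$ and their partners are disjoint. Let $Q_j,Q_j'$ be $Q$ conditioned on $B(x_j,\rho)$ and $B(x_j',\rho)$, and set
$$P_\sigma=Q+\varepsilon\sum_j\sigma_j(Q_j-Q_j'),\qquad\varepsilon=\theta\sqrt{\rho^k/n}=\theta\rho^{k+1/p}.$$
Then $|dP_\sigma/dQ-1|\lesssim\rho^{1/p}\to0$, and the first condition in (9) holds for a small constant $\theta$. Also $\operatorname{WAE}(P_\sigma)\le W_c(P_\sigma,Q)\lesssim N\varepsilon\rho=o(\rho)$.

Let $q_j\asymp\rho^k$ and $\mu_j$ be the masses of $G^{-1}(B(x_j,2\rho))$ under $P_Z$ and $E\#P_\sigma$. Let $\ell_j$ be $\lambda q_jf(\mu_j/q_j)$ plus the reconstruction cost incurred on $B(x_j,\rho)\cup B(x_j',\rho)$. By Jensen's inequality and $f\geq 0$, we have $L(E;P_\sigma)\ge\sum_j\ell_j$.

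Let $\pi,\pi'$ be the probabilities that a point from $Q_j$, respectively $Q_j'$, is reconstructed inside $B(x_j,2\rho)$. If $\pi<3/4$ or $\pi'>1/4$, the reconstruction part of $\ell_j$ is $\gtrsim\rho^{k+1}$. Otherwise flipping $\sigma_j$ changes $\mu_j$ by at least $\varepsilon$. Under one of the two signs we then have $|\mu_j/q_j-1|\gtrsim\rho^{1/p}$, and again $\ell_j\gtrsim\rho^{k+1}$. So (9) holds with $\omega\gtrsim\rho^{k+1}$. Every learner has average loss $\gtrsim N\rho^{k+1}\asymp\rho$, while the optimum is $o(\rho)$.

**Part 3.** Let $T=\operatorname{supp}Q$. For $h\in\mathcal H_c$, put $h^+(x)=\inf_{y\in T}\{h(y)+c(x,y)\}$. Then $h^+\in\mathcal H_c$, $h^+=h$ on $T$, and $h^+\ge h$. So for every data distribution, the supremum defining $\operatorname{GAN}$ can be restricted to $\mathcal H^+=\{h^+:h\in\mathcal H_c\}$.

Let $\hat h$ maximize $\operatorname{Adv}(\cdot;\hat P)$ over $\mathcal H^+$ to within $1/n$. It can be chosen measurably from a countable dense subset, because $\mathcal H^+$ is closed under adding constants and $(\lambda f)^\star$ is nondecreasing. Both quantities in the statement are at most
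$$\frac1n+2\sup_P\,\mathbb E\sup_{h\in\mathcal H^+}\Big|\int h\,d(\hat P-P)\Big| .$$

In this supremum we may assume that $h$ vanishes at a fixed point of $T$. To describe $h|_T$ to accuracy $O(2^{-m})$, record its values on a $2^{-j}$-net, rounded to multiples of $2^{-j}$, for $j=0,\dots,m$. Given one level, there are $O(1)$ choices for each of the $O(2^{jk})$ values at the next. The map $h|_T\mapsto h^+$ does not increase uniform distances, so the class has metric entropy $O(\varepsilon^{-k})$. Dudley's entropy bound controls the expectation by a multiple of
$$\inf_{0<\varepsilon\le1}\Big\{\varepsilon+n^{-1/2}\int_\varepsilon^1s^{-k/2}\,ds\Big\},$$
which has the stated order. ∎

### A.4 Proof of Theorem 10

For the upper bound, take a near-optimal encoder and add to its code independent noise, uniform on $[-\rho/2,\rho/2]^k$ with $\rho\le1$. The noise preserves $P_Z$, so $D_f$ does not increase. It is centred, and $z\mapsto\|x-G(z)\|^2$ has uniformly bounded Hessian, so the cost rises by $O(\rho^2)$. Each posterior now has density at most $\rho^{-k}$. Theorem 6 gives $R_n\lesssim\rho^2+\lambda\rho^{-k}/n$, and we take $\rho=(\lambda/n)^{1/(k+2)}$.

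For the lower bound, use (6) and the constant function $r=\theta(\alpha^2\lambda/n)^{2/(k+2)}$. As $G$ is bi-Lipschitz, $b(y)\lesssim r^{k/2}$. The hypotheses of Lemma 13 hold if $\theta$ is a small constant, independent of $\alpha$, and $\lambda\ge\alpha^{-2}$. Thus
$$\mathbb E\,L(\hat E;P)\gtrsim(\alpha^2\lambda/n)^{2/(k+2)}.$$
Now use the encoder from the proof of Lemma 15, with cells $Z_i$ that are cubes of side $\rho\asymp(\alpha\lambda/n)^{1/(k+2)}$. It gives
$$\mathbb E\operatorname{WAE}(P)\lesssim\alpha\rho^2+\alpha^2\lambda\rho^{-k}/n\asymp\alpha^{k/(k+2)}\,(\alpha^2\lambda/n)^{2/(k+2)} .$$
For a small constant $\alpha$, this is at most half of the preceding lower bound. ∎
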